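# Optimal sampling of affine stochastic delay differential equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the stationary solution of

$$dX(t)=\Big(\gamma X(t)+\int_0^\infty g(u)X(t-u)\,du\Big)dt+dW(t)$$

under a uniform stability condition. The unknown function $g$ has Sobolev regularity $s>0$ between consecutive integers, and it either vanishes outside $[0,1]$ or decays at a sufficiently fast polynomial rate. We ask at which times $X$ should be observed in order to estimate $g$ in $L^2$.

Suppose that $N\le mT$ observations may be taken in $[0,T)$, at most $m\ge4$ of them in any unit interval. We prove that the minimax risk, optimised over all sampling schemes including sequential ones, is of order

$$T^{-\frac{s}{2s+3}}+N^{-\frac{s}{2s+4}}+(mN)^{-\frac{s}{2s+5}}.$$

A union of four arithmetic progressions attains this rate. Poisson sampling at a fixed intensity has the slower minimax rate $(T\log^2T)^{-s/(2s+7)}$.

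If $s$ is only known to lie in a compact interval, a two-stage scheme retains the optimal rate. For fixed $m$ and $N=mT$, every deterministic design then loses a logarithmic factor. For the class with unbounded memory we also determine the minimax risk of every finite set of observation times, up to constants independent of the set.

## 1 Introduction

A continuous time process is recorded at finitely many times, and the experimenter can often choose them. For scalar diffusions, random and equidistant low-frequency samples lead to the same minimax rates (Chorowski and Trabs 2016). In the presence of memory, the arrangement of the times decides the rate. We determine the best arrangement for the basic linear model.

### Stochastic delay differential equations

We study the equation

$$dX(t)=\Big(\gamma X(t)+\int_0^\infty g(u)X(t-u)\,du\Big)dt+dW(t)\tag{1.1}$$

with a standard Brownian motion $W$ and an unknown weight $a=(\gamma,g)$. For $\gamma=0$ and $g$ supported by $[0,1]$ this is the model of Reiß (2002), with the memory length normalised to one. He showed that a continuous record of length $T$ allows estimation of $g\in H^s$ at the minimax rate $T^{-s/(2s+3)}$. Adaptive estimation is treated in Reiß (2005).

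### The sampling problem

Reiß (2002, Sections 5.4 and 6.2) obtained two results for discrete observations. For $s>1/2$ the continuous time rate survives if all gaps are $O(T^{-1/2-1/(4s+6)})$. For equidistant observations at a fixed distance, no estimator converges faster than $T^{-s/(2s+6)}$. He therefore advised against low-frequency data, while noting that unequal spacings could behave quite differently. The later theory of Küchler and Sørensen (2013) is parametric and equidistant.

Irregular sampling has a long history in other settings. Poisson sampling removes aliasing (Shapiro and Silverman 1960), and covariance estimators for irregular data were analysed by Masry (1983) and Hall et al. (1994). Closely spaced points are known to help in estimating covariance parameters; see Bachoc (2014), where the gain concerns the asymptotic variance. The coprime samplers of Vaidyanathan and Pal (2011) produce many lags from few points. We know of no earlier result that gives the minimax rate for a weight function at irregular low-frequency times, or that optimises this rate over the times.

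### The main results

All results concern the uniformly stable Sobolev classes of Definition 1, one with bounded and one with fading memory.

For the fading memory class, Theorem 1 expresses the minimax risk of an arbitrary finite design, up to constants, through an explicit quadratic form. No assumption on the gaps is made.

Theorem 2 solves the design problem for both classes. Given a horizon $T$, a budget of $N\le mT$ observations and a limit of $m\ge4$ observations per unit time, the best possible risk is of order

$$r_s(T,N,m):=T^{-\frac{s}{2s+3}}+N^{-\frac{s}{2s+4}}+(mN)^{-\frac{s}{2s+5}}.\tag{1.2}$$

This remains true if each time may depend on the earlier observations. Hence the continuous time rate is available exactly when $N\gtrsim T^{1+1/(2s+3)}$. At the other extreme, four observations per unit time give $T^{-s/(2s+5)}$, which beats Reiß's lower bound for equidistant sampling at any fixed frequency.

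Theorem 3 gives the minimax rate under Poisson sampling, uniformly over intensities bounded away from zero. At a fixed intensity it is $(T\log^2T)^{-s/(2s+7)}$. The classical alias-free scheme thus loses a power of $T$.

Theorem 4 concerns a regularity $s$ that is only known to lie in a compact interval. One data-dependent decision suffices to keep the rate (1.2). For fixed $m$ and $N=mT$, deterministic designs must replace $T$ by $T/\log T$, even if the estimator is told $s$ afterwards.

The exponents have a simple explanation. The function $g$ behaves like the third derivative of the covariance function. At resolution $1/n$, three differentiations amplify the noise by $n^3$. The product of two increments of length $1/n$ measures the second derivative directly, with noise of order $n$, so that the total amplification is only $n^2$. An optimal design must therefore realise every lag between two close pairs of observations.

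### A general guideline

Section 2 replaces the weight by an equivalent covariance kernel. Section 3 treats arbitrary designs. Upper and lower bounds follow in Sections 4 and 5, and Section 6 deals with unknown regularity. The function spaces are defined in the appendix.

### Notation

We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Unless stated otherwise, constants depend only on the parameter class. In Sections 4–6 they are uniform for $s$ in a compact interval. We put $\check f(u)=f(-u)$ and $H^1=H^1(0,\infty)$. The Laplace transform is $\tilde f$, the Dirac measure at $t$ is $\delta_t$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

## 2 Affine stochastic delay equations

We introduce the parameter classes and filter $X$ as if it were an Ornstein–Uhlenbeck process. The covariance kernel of the filtered process turns out to be a bi-Lipschitz image of the weight.

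### 2.1 The parameter classes

Fix an integer $\beta\ge2$ and $S,\delta>0$. We use the weighted norms

$$\|f\|_\sigma^2=\sum_{l\in\mathbb Z}(1+|l|)^{2\beta}\|f\|^2_{H^\sigma(l,l+1)},\qquad 0\le\sigma\le\beta .$$

The corresponding space is $\mathcal H^\sigma$, and $\mathcal H^\sigma_+$ consists of its elements that vanish on $(-\infty,0)$.

**Definition 1.** Let $\chi_a(z)=z-\gamma-\tilde g(z)$. For $0<s\le\beta-1$ the fading memory class is

$$\mathcal M_s=\Big\{a\in\mathbb R\times\mathcal H_+^s:\ |\gamma|+\|g\|_s\le S,\ \inf_{\operatorname{Re}z\ge0}|\chi_a(z)|\ge\delta\Big\}.$$

The bounded memory class $\mathcal M_s^0\subset\mathcal M_s$ is given by $\gamma=0$ and $g=0$ outside $[0,1]$.

**Assumption 1.** Some $a_0\in\mathcal M_s^0$ satisfies both inequalities strictly.

This holds for large $S$ and small $\delta$, with $g_0=-\mathbf 1_{[0,1]}$ (Reiß 2002, Lemma 1), and is assumed throughout.

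By the stationary solution we mean the continuous Gaussian process $X(t)=\int_{-\infty}^tx_0(t-u)\,dW(u)$ with $\tilde x_0=1/\chi_a$. The loss is measured by $\|a\|^2=\gamma^2+\|g\|_{L^2}^2$, and both classes are compact in this norm. For an observation scheme $\mathcal S$ and a class $\mathcal M$ put

$$R(\mathcal S,\mathcal M)^2=\inf_{\hat a}\sup_{a\in\mathcal M}\mathbb E_a\|\hat a-a\|^2 .$$

### 2.2 The covariance kernel

Let $\mathcal K_s\subset H^1$ be the Hilbert space of those $f\in\mathcal H_+^{s+1}$ that are continuous on $(0,\infty)$. For a weight $a$ put

$$c(u)=-(1+\gamma)e^{-u}-\int_0^ue^{-(u-v)}g(v)\,dv,\qquad u>0.$$

Then $\gamma=-1-c(0+)$ and $g=-c-c'$. By Lemma 5, $a\mapsto c$ is an affine isomorphism from $\mathbb R\times\mathcal H^s_+$ onto $\mathcal K_s$. Moreover $\|a_1-a_2\|\sim\|c_1-c_2\|_{H^1}$.

For $a\in\mathcal M_s$, the function $1+\tilde c(z)=\chi_a(z)/(1+z)$ has modulus $\sim1$ on the right half plane. The Paley–Wiener theorem gives $b\in L^2(0,\infty)$ with $\tilde b=-\tilde c/(1+\tilde c)$. Define

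$$\mathbf c=\delta_0+c,\qquad\mathbf b=\delta_0+b,\qquad \mathbf k=\delta_0+k_a=\mathbf b*\check{\mathbf b},$$

so that $\mathbf b*\mathbf c=\delta_0$. We identify even functions such as $k_a$ with their restrictions to $(0,\infty)$.

With $\xi(f)=\int(\check{\mathbf b}*f)\,dW$ we have $X(t)=\xi(e^{\,\cdot-t}\mathbf 1_{(-\infty,t]})$ and

$$\mathbb E_a[\xi(f)\xi(h)]=\langle f,h\rangle+\langle k_a*f,h\rangle,\qquad \mathbb E_a[\xi(f)^2]\sim\|f\|_{L^2}^2.\tag{2.1}$$

**Proposition 1.**

1. $k_a\in\mathcal K_s$ and $\|k_a\|_{s+1}\lesssim1$ for $a\in\mathcal M_s$.
2. $\|k_{a_1}-k_{a_2}\|_{H^1}\sim\|a_1-a_2\|$ for $a_1,a_2\in\mathcal M_s$.
3. $\{k_a:a\in\mathcal M_s\}$ contains a closed ball in $\mathcal K_s$ of some radius $\varepsilon_0>0$ around $k_{a_0}$.

*Proof.* 1. The norm $\|f\|_0$ is equivalent to the $H^\beta(\mathbb R)$-norm of the Fourier transform of $f$. The chain rule applied to $\tilde b$ therefore gives $\|b\|_0\lesssim1$. The identity $b=-c-c*b$ and Lemma 5 raise this in finitely many steps to $\|b\|_{s+1}\lesssim1$. Convolutions of $L^2$-functions are continuous. Hence $b$ and $k_a=b+\check b+b*\check b$ are bounded in $\mathcal K_s$.

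2. Let $H^1_\pm=H^1(-\infty,0)\oplus H^1(0,\infty)$. For $f\in H^1_\pm$ and $h\in L^1\cap L^2$ we have

$$(f*h)'=f'*h+(f(0+)-f(0-))h .$$

Thus convolution with $\mathbf b$, $\mathbf c$ or their reflections is an isomorphism of $H^1_\pm$, with uniform bounds. Direct multiplication gives

$$\mathbf c_2*\check{\mathbf c}_1*(k_{a_1}-k_{a_2})=\mathbf b_1*(c_2-c_1)+\check{\mathbf b}_2*(\check c_2-\check c_1).$$

The two terms on the right live on opposite half lines, and each has norm $\sim\|c_1-c_2\|_{H^1}$.

3. Inversion is continuously differentiable in the Banach algebra $\mathbb R\delta_0+\mathcal K_s$. Hence so is $c\mapsto k$, with derivative

$$\dot k=-\mathbf k*(v+\check v),\qquad v=\mathbf b*\dot c.\tag{2.2}$$

The derivative is an isomorphism of $\mathcal K_s$, because convolution with $\mathbf c$ inverts $\mathbf b$ and convolution with $\mathbf c*\check{\mathbf c}$ inverts $\mathbf k$. Since $a_0$ is an interior point of $\mathcal M_s$, the inverse function theorem applies. ∎

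Given an estimator $\hat k$, let $\hat a$ be a measurable minimiser of $\|k_a-\hat k\|_{H^1}$ over $\mathcal M_s$. Then

$$\|\hat a-a\|\lesssim\|\hat k-k_a\|_{H^1}.\tag{2.3}$$

Conversely, an estimator of $a$ can be projected onto $\mathcal M_s$ and then yields an estimator of $k_a$. The two estimation problems are thus equivalent up to constants.

## 3 Arbitrary observation times

We regard the products of pairs of normalised increments as linear observations of $k_a$. Over the fading memory class, the minimax risk is of the same order as if these observations had independent errors.

### 3.1 The information form

A design is a finite set $\tau=\{t_1<\dots<t_N\}$. Put $t_0=-\infty$ and call $(t_{i-1},t_i]$ the $i$-th gap. Set

$$h_i=t_i-t_{i-1},\qquad\bar h_i=h_i\wedge1,\qquad v_i=\tfrac12(1-e^{-2h_i})\sim\bar h_i .$$

The functions $e_i(t)=v_i^{-1/2}e^{t-t_i}\mathbf 1_{(t_{i-1},t_i]}(t)$ are orthonormal. The data are equivalent to

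$$Z_i=\xi(e_i)=v_i^{-1/2}\big(X(t_i)-e^{-h_i}X(t_{i-1})\big),$$

where terms with the factor $e^{-h_1}=0$ are omitted. Define

$$(A_\tau\phi)_{ij}=\iint\phi(|t-t'|)e_i(t)e_j(t')\,dt\,dt',\qquad I_\tau(\phi)=\|A_\tau\phi\|_{HS}^2 .$$

By (2.1), $Z$ has covariance matrix $\Sigma=\mathrm{Id}+A_\tau k_a$, and all eigenvalues of $\Sigma$ are $\sim1$.

The matrix $Y=ZZ^\top-\mathrm{Id}$ has mean $A_\tau k_a$, and $\operatorname{Var}\langle B,Y\rangle_{HS}\le2\|\Sigma\|^2\|B\|_{HS}^2$ for every matrix $B$. Hence every linear map $L:\mathbb R^{N\times N}\to H^1$ satisfies

$$\mathbb E_a[LY]=LA_\tau k_a,\qquad\operatorname{Cov}_a(LY)\preceq C\,LL^*.\tag{3.1}$$

**Definition 2.** Let $\iota:\mathcal K_s\to H^1$ be the embedding, and put

$$\ell_s(\tau)^2=\inf_L\big(\|\iota-LA_\tau\|^2+\|L\|_{HS}^2\big),\qquad \rho_s(\tau)^2=\sup\sum_j\|\phi_j\|_{H^1}^2 .$$

The supremum runs over all finite $H^1$-orthogonal families in $\mathcal K_s$ with $\sum_j\|\phi_j\|_{s+1}^2\le1$ and $\max_jI_\tau(\phi_j)\le1$.

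### 3.2 The minimax risk

We use the van Trees inequality (Gill and Levit 1995) in the following form. Let $\theta\in[-1,1]^d$ have independent coordinates with density $\cos^2(\pi x/2)$, and let a regular model have Fisher information matrix $\mathcal I(\theta)$. Then, for every unit vector $e$ and every statistic $\vartheta$,

$$\mathbb E(\vartheta-\langle e,\theta\rangle)^2\ge\big(\pi^2+\mathbb E\langle\mathcal I(\theta)e,e\rangle\big)^{-1}.\tag{3.2}$$

For a fixed design, the Fisher information in the direction $\dot k$ is

$$\tfrac12\|\Sigma^{-1/2}(A_\tau\dot k)\Sigma^{-1/2}\|_{HS}^2\sim I_\tau(\dot k).\tag{3.3}$$

The next proof adapts the combination of convex duality and Bayes bounds known from linear regression on ellipsoids; see Juditsky and Nemirovski (2018) and Pathak et al. (2024).

**Theorem 1.** For every design $\tau$, with constants independent of $\tau$,

$$R(\tau,\mathcal M_s)\sim\ell_s(\tau)\sim\rho_s(\tau).$$

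*Proof.* The bound $R\lesssim\ell_s$ follows from (3.1), Proposition 1 and (2.3).

Next we show $\ell_s\le\rho_s$. For positive operators $\Omega$ on $\mathcal K_s$ with trace at most one, put

$$F(L,\Omega)=\|(\iota-LA_\tau)\Omega^{1/2}\|_{HS}^2+\|L\|_{HS}^2 .$$

These $\Omega$ form a convex, weak* compact set. The function $F$ is convex in $L$. It is affine and weak* continuous in $\Omega$, since $\iota-LA_\tau$ is compact. Under these conditions the minimax theorem of Fan (1953) gives $\ell_s^2=\sup_\Omega\inf_LF(L,\Omega)$.

Fix $\Omega$ and put

$$G=A_\tau\Omega^{1/2},\qquad V=\Omega^{1/2}(\mathrm{Id}+G^*G)^{-1/2}.$$

For $L=\iota\Omega^{1/2}(\mathrm{Id}+G^*G)^{-1}G^*$ one computes $F(L,\Omega)=\|\iota V\|_{HS}^2$. Moreover $\|V\|_{HS}\le1$ and $\|A_\tau V\|\le1$. Let $(f_j)$ be an orthonormal eigenbasis of $(\iota V)^*\iota V$. Then every finite part of $(Vf_j)$ is allowed in Definition 2, whence $F(L,\Omega)\le\rho_s^2$.

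Finally we show $\rho_s\lesssim R$. Take an allowed family $\phi_1,\dots,\phi_d$. Choose an orthogonal matrix $O$ such that the functions $\sum_jO_{ji}\phi_j$, $1\le i\le d$, are orthogonal in $\mathcal K_s$. Their squared norms sum to at most one. By Proposition 1, for $\theta\in[-1,1]^d$ the function

$$k_\theta=k_{a_0}+\varepsilon_0\sum_j(O\theta)_j\phi_j$$

is the kernel of a weight in $\mathcal M_s$. By (3.2) and (3.3), every estimator of $(O\theta)_j$ has Bayes risk $\gtrsim1$. Orthogonality in $H^1$ now gives $\mathbb E\|\hat k-k_\theta\|_{H^1}^2\gtrsim\sum_j\|\phi_j\|^2_{H^1}$. ∎

## 4 Upper risk bounds

Two short gaps measure a local average of the kernel. We first recover a function from such averages. Then we show how to obtain them from a deterministic design and from Poisson times.

### 4.1 Local averages

Define the commuting operators $M_h^\pm\phi(u)=\int_0^he^{\pm x}\phi(u+x)\,dx$. If the gaps $i$ and $j$ are $(t-h,t]$ and $(t+u,t+u+h']$ with $u\ge0$, then

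$$(A_\tau\phi)_{ij}=e^{-h'}(v_iv_j)^{-1/2}M_h^-M_{h'}^+\phi(u).\tag{4.1}$$

For $\Delta\le1$ write $M_\Delta^-M_\Delta^+=c_\Delta U$, where $U1=1$. Then $c_\Delta\sim\Delta^2$, and $U\phi(u)$ averages $\phi$ over $[u,u+2\Delta]$ with a probability density that is $O(1/\Delta)$.

**Lemma 1.** Let $n\in\mathbb N$ and $\Delta\le1/n$. Let $\mathfrak m$ be Lebesgue measure on $[0,n)$, or $\Delta$ times counting measure on $\Delta\mathbb Z\cap[0,n)$. There is a linear map $\Lambda:L^2(\mathfrak m)\to H^1$, independent of $s$, such that

$$\operatorname{rank}\Lambda\lesssim n,\qquad\|\Lambda\|\lesssim n,\qquad\|\phi-\Lambda U\phi\|_{H^1}\lesssim n^{-s}\|\phi\|_{s+1}\quad(\phi\in\mathcal K_s).$$

*Proof.* Let $\omega\subset(0,n)$ be an interval with $C_0\Delta\le|\omega|\le1$, and put $\omega^-=\{u\in\omega:u+2\Delta\in\omega\}$. Polynomials $f$ of degree less than $\beta$ satisfy

$$\|f\|_\infty+|\omega|\|f'\|_\infty\lesssim|\omega|^{-1/2}\|f\|_{L^2(\omega)}$$

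on $\omega$. Therefore, for a large constant $C_0\ge1$,

$$\int_{\omega^-}(Uf)^2d\mathfrak m=\big(1+O(\Delta/|\omega|)\big)\|f\|^2_{L^2(\omega)}\ge\tfrac12\|f\|_{L^2(\omega)}^2 .$$

Let $\Lambda_\omega y$ be the polynomial $f$ minimising $\int_{\omega^-}(y-Uf)^2d\mathfrak m$. As a map into $H^1(\omega)$, $\Lambda_\omega$ has norm $\lesssim|\omega|^{-1}$, and $\Lambda_\omega U$ reproduces polynomials. Jensen's inequality gives $\int_{\omega^-}(U\phi)^2d\mathfrak m\lesssim\|\phi\|_{L^2(\omega)}^2$. Subtracting a Taylor polynomial, we obtain

$$\|\phi-\Lambda_\omega U\phi\|_{H^1(\omega)}\lesssim|\omega|^{\sigma-1}\|\phi^{(\sigma)}\|_{L^2(\omega)},\qquad\sigma\in\{1,\beta\}.$$

For $l\ge0$ cut $(l,l+1)$ into

$$n_l=\lfloor C_0^{-1}n(1+l)^{-\beta/(\beta-1)}\rfloor$$

equal intervals and use $\Lambda_\omega$ on each. If $n_l=0$, use the zero function. Note that $n_l\ge1$ implies $l+1\le n$, and that $\sum_ln_l\lesssim n$. By interpolation, the piecewise $H^1$-error on $(l,l+1)$ is at most a multiple of

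$$(1+n_l)^{-s}\|\phi\|_{H^{s+1}(l,l+1)}\lesssim n^{-s}(1+l)^\beta\|\phi\|_{H^{s+1}(l,l+1)} .$$

Sum the squares, and project orthogonally from the space of piecewise $H^1$-functions for this partition onto its closed subspace $H^1$. ∎

### 4.2 The vernier design

We let two clocks with slightly different periods run side by side, as in Vaidyanathan and Pal (2011), and observe twice at every tick.

**Definition 3.** For integers $1\le p\le n$ and $D\ge8n$, the vernier design of resolution $n$ and duration $D$ is

$$\tau(n,p,D)=[0,D)\cap\tfrac1n\Big(\{0,1\}+\big(p\mathbb N_0\cup(p+1)\mathbb N_0\big)\Big).$$

Every interval $[t,t+1)$ contains at most $4\lceil n/p\rceil$ of its points.

**Proposition 2.** The vernier design admits an estimator $\hat k_n$, quadratic in the $Z_i$ of its gaps of length $1/n$, with the following properties for $a\in\mathcal M_s$.

1. Its mean $k^{(n)}$ does not depend on $p$ or $D$, and $\|k^{(n)}-k_a\|_{H^1}\lesssim n^{-s}$.
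2. Its covariance operator has rank $\lesssim n$ and norm $\lesssim n^2p^2/D$.

*Proof.* Put $\Delta=1/n$ and $q=\lfloor nD/(2p(p+1))\rfloor\sim nD/p^2$. Let $1\le d\le n^2$. By the Chinese remainder theorem, exactly $q$ integers $0\le j<qp(p+1)$ satisfy $p\mid j$ and $(p+1)\mid(j+d)$. Since $qp(p+1)+n^2<nD$, each of them gives two gaps of length $\Delta$, starting at $j\Delta$ and $(j+d)\Delta$.

By (4.1), the corresponding entries of $A_\tau\phi$ equal $c'_\Delta U\phi((d-1)\Delta)$ with $c'_\Delta\sim\Delta$. Let $\Gamma$ average these $q$ entries for each $d$ and divide by $c_\Delta'$. Then $\Gamma A_\tau=U$ as maps into the discrete space $L^2(\mathfrak m)$. Different $d$ use different entries, so $\|\Gamma\|^2\sim(q\Delta)^{-1}\sim p^2/D$. Take $\hat k_n=\Lambda\Gamma Y$ and apply Lemma 1 and (3.1). ∎

**Definition 4.** Let $T,N,m$ be positive integers with $m\ge4$ and $N\le mT$. A design is *admissible* if it lies in $[0,T)$, has at most $N$ points, and has at most $m$ points in every interval $[t,t+1)$.

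A *sequential scheme* chooses $t_1<t_2<\cdots$ one after another. The choice of $t_i$, or the decision to stop, is a measurable function of the earlier observations and of an auxiliary randomisation independent of $X$. The scheme is admissible if it always produces an admissible design.

The condition $N\le mT$ is no restriction, since more points cannot be placed. Put

$$J(n)=\min\Big(T,\frac Nn,\frac{mN}{n^2}\Big),\qquad p_n=\Big\lceil\frac n{\lfloor m/4\rfloor}\Big\rceil,\qquad D_n=\min\Big(T,\frac{Np_n}{8n}\Big).$$

From $p_n\sim\max(1,n/m)$ and $N\le mT$ we get

$$D_n/p_n^2\sim J(n).\tag{4.2}$$

Let $n_s\ge1$ be the real solution of $n^{2s+3}=J(n)$. Then $n_s^{-s}\sim r_s(T,N,m)$.

**Corollary 1.** Some admissible design satisfies $R(\tau,\mathcal M_s)\lesssim r_s(T,N,m)$.

*Proof.* For bounded $n_s$ this is trivial. Otherwise take $n=\lceil n_s\rceil$. Then $D_n\gtrsim n^{2s+3}$, so $\tau(n,p_n,\lfloor D_n\rfloor)$ is defined, and it is admissible. By Proposition 2, (4.2) and (2.3), its squared risk is $\lesssim n^{-2s}+n^3/J(n)\sim n_s^{-2s}$. ∎

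### 4.3 Poisson sampling

Let $\mathcal P_{\lambda,T}$ denote observation at the points of a Poisson process of intensity $\lambda$ on $[0,T)$. The points are recorded and independent of $X$. We assume $T\ge1$ and $\lambda\ge\lambda_0>0$, and constants may depend on $\lambda_0$. Put

$$P(x)=x^{-2}\log(1+x^2)\sim\min\big(1,x^{-2}\log(e+x)\big).$$

**Proposition 3.** For integers $1\le n\le T/16$,

$$R(\mathcal P_{\lambda,T},\mathcal M_s)^2\lesssim n^{-2s}+\frac{n^3}{T\,P(n/\lambda)^2}.$$

*Proof.* Call a gap inner if both endpoints lie in the same block $[3l,3l+3)$. Obtain $A^\circ_\tau$ from $A_\tau$ by setting to zero all entries that involve another kind of gap. Put $B_\tau=(A_\tau^\circ)^*A_\tau^\circ$ and $B=\mathbb EB_\tau$. Bessel's inequality gives

$$\sum_{i\text{ inner in block }l}\ \sum_j(A_\tau\phi)_{ij}^2\le3\|\phi\|^2_{L^2(\mathbb R)},\tag{4.3}$$

so $B$ is a bounded operator on $\mathcal K_s$.

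*The mean information.* Let $H=\min(1/2,1/\lambda)$ and $\Delta=\min(1/n,H/4)$. Pairs of gaps as in (4.1), with $u>0$, have intensity $\lambda^4e^{-\lambda(h+h')}dt\,dh\,du\,dh'$. For $h,h'\le H$ and $u\le n+2$, the positions $t$ for which both gaps are inner and lie in $[0,T)$ have measure $\gtrsim T$. Hence

$$\langle B\phi,\phi\rangle\gtrsim T\lambda^4\int_0^H\!\!\int_0^H\|M_h^-M_{h'}^+\phi\|^2_{L^2(0,n+2)}\frac{dh}h\frac{dh'}{h'} .$$

We have $M^\pm_\Delta f(u)=M^\pm_{h+\Delta}f(u)-e^{\pm\Delta}M_h^\pm f(u+\Delta)$. Take squared norms and integrate over $h\in[\Delta,H/2]$ against $dh/h$. For every $x>0$ this gives

$$\log\Big(\frac H{2\Delta}\Big)\|M_\Delta^\pm f\|^2_{L^2(0,x)}\lesssim\int_0^H\|M_h^\pm f\|^2_{L^2(0,x+1)}\frac{dh}h .$$

Apply this twice and note that $\lambda^2\Delta^2\log(H/2\Delta)\sim P(n/\lambda)$. We obtain

$$\langle B\phi,\phi\rangle\gtrsim J\,\|U\phi\|^2_{L^2(0,n)},\qquad J:=TP(n/\lambda)^2 .$$

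Consequently $U=\Gamma B^{1/2}$ for an operator $\Gamma$ that vanishes on $\ker B$ and has $\|\Gamma\|^2\lesssim1/J$. The finite rank operator $\Lambda\Gamma$ is a Hilbert–Schmidt limit of operators $FB^{1/2}$ with $F$ of finite rank. By Lemma 1 we can choose such an $F$ with

$$\|\iota-FB\|^2+\|FB^{1/2}\|^2_{HS}\lesssim n^{-2s}+n^3/J.\tag{4.4}$$

*The fluctuation of the design.* Let $\phi,\psi\in\mathcal K_s$. The scalar product $\langle B_\tau\phi,\psi\rangle$ is a sum over pairs of inner gaps. Let $d_l$ collect the terms in which at least one gap lies in block $l$. The remaining terms do not depend on that block, and the blocks are independent. The Efron–Stein inequality, the Cauchy–Schwarz inequality and (4.3) give

$$\operatorname{Var}\langle B_\tau\phi,\psi\rangle\le\sum_l\mathbb E d_l^2\lesssim\langle B\phi,\phi\rangle\|\psi\|_{L^2}^2 .$$

Let $\psi$ run through an orthonormal basis of $\mathcal K_s$, and let $\phi$ run through the image under $F^*$ of an orthonormal basis of $H^1$. Since $\mathcal K_s\to L^2$ is Hilbert–Schmidt, summation yields

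$$\mathbb E\|F(B_\tau-B)\|_{HS}^2\lesssim\|FB^{1/2}\|_{HS}^2.\tag{4.5}$$

Now take $L_\tau=F(A_\tau^\circ)^*$. Then $L_\tau A_\tau=FB_\tau$ and $\mathbb E\|L_\tau\|_{HS}^2=\|FB^{1/2}\|^2_{HS}$. Apply (3.1) conditionally on $\tau$, followed by (4.4), (4.5) and (2.3). ∎

## 5 Lower risk bounds

We perturb $a_0$ within the bounded memory class and estimate the Fisher information gap by gap. The estimates hold for every design and every data vector, which makes them applicable to sequential schemes.

### 5.1 A parametric subfamily

Fix a nonzero $\psi\in C_c^\infty(0,1)$. For an integer $n\ge4$ put

$$\Psi(u)=n^{-3/2}\psi(nu),\qquad\varphi=\Psi-\Psi'',\qquad\varphi_\nu=\varphi(\cdot-\nu/n),\qquad\eta=\varepsilon n^{-s-3/2}.$$

Let $c_0$ correspond to $a_0$, and define

$$c_\theta=c_0+\eta\sum_{n/2\le\nu<n}\theta_\nu\varphi_\nu,\qquad|\theta_\nu|\le1.$$

The corresponding weight has $\gamma=0$ and $g_\theta=g_0-\eta\sum_\nu\theta_\nu(\varphi_\nu+\varphi_\nu')$. The summands have disjoint supports in $[0,1]$, and $\|\varphi+\varphi'\|_{L^2}\sim n$. Scaling and interpolation give $\|g_\theta-g_0\|_s\lesssim\varepsilon$. For a small fixed $\varepsilon$, the family thus lies in $\mathcal M_s^0$.

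Summing (3.2) over the coordinates and using Jensen's inequality, we obtain for any of our schemes

$$\sup_\theta\operatorname{tr}\mathcal I(\theta)\lesssim n\quad\Longrightarrow\quad\inf_{\hat a}\mathbb E\|\hat a-a_\theta\|^2\gtrsim\eta^2n^3\sim n^{-2s}.\tag{5.1}$$

The entire function $\chi_{a_0}$ has finitely many zeros in each right half plane, and none with $\operatorname{Re}z\ge0$. For some $\kappa_0\in(0,1/8)$ and small $\varepsilon$, therefore, $|1+\tilde c_\theta|\gtrsim1$ on $\operatorname{Re}z\ge-4\kappa_0$. Also $|c_\theta(u)|\lesssim e^{-u}$. By the Paley–Wiener theorem, $e^{4\kappa_0u}b_\theta(u)$ is bounded in $L^2$. By $b=-c-c*b$, it is also uniformly bounded.

It follows that $k_\theta(u)=O(e^{-2\kappa_0|u|})$. The measure $\mu=\mathbf k_\theta*\mathbf b_\theta$ equals $\delta_0$ plus a density with the same bound. By (2.2),

$$\partial_\nu\Sigma=-\eta\,G^\nu,\qquad G^\nu=A_\tau(\mu*\varphi_\nu+\check\mu*\check\varphi_\nu).$$

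Let $G_{ij}$ be the vector $(G^\nu_{ij})_\nu$, with Euclidean norm $|G_{ij}|$. The relevant measure of the $i$-th gap is

$$w_i=\min\big(\bar h_i,\,(n^2\bar h_i)^{-1}\big)\le1/n .$$

If each unit interval contains at most $m$ points, then for fixed $\kappa>0$ and all $t$

$$\sum_i\bar h_ie^{-\kappa|t_i-t|}\lesssim1,\qquad\sum_iw_ie^{-\kappa|t_i-t|}\lesssim\min(1,m/n).\tag{5.2}$$

Indeed, the $\bar h_i$ with $t_i$ in a given unit interval sum to at most two.

**Lemma 2.** For $0<\kappa\le\kappa_0$, every design and every vector $y$:

1. $|\sum_jG_{ij}y_j|^2\lesssim w_i\sum_je^{-\kappa|t_i-t_j|}y_j^2$;
2. $|G_{ij}|^2\lesssim nw_iw_je^{-\kappa|t_i-t_j|}$;
3. $|G_{ii}|^2\lesssim w_i/n$.

*Proof.* We treat the term $\mu*\varphi_\nu$. The reflected term is handled identically, because $\check\varphi=\check\Psi-\check\Psi''$.

In the sense of distributions, $e_i-e_i'=v_i^{-1/2}(\delta_{t_i}-e^{-h_i}\delta_{t_{i-1}})$. Hence

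$$f_i:=\varphi*e_i=(\Psi+\Psi')*(e_i-e_i')$$

vanishes outside a union $S_i$ of two intervals of length $1/n$, and

$$|f_i(t)|\lesssim(nw_i)^{1/2}e^{-|t-t_i|}.\tag{5.3}$$

For $h_i>1/n$ this follows from $\|\Psi+\Psi'\|_\infty\lesssim n^{-1/2}$. For $h_i\le1/n$ it follows from $\|\varphi\|_\infty\lesssim n^{1/2}$ and $\|e_i\|_{L^1}\le h_i^{1/2}$.

1. Put $\bar y=\sum_jy_je_j$. The sets $S_i+\nu/n$ have bounded overlap. By (5.3) and the Cauchy–Schwarz inequality, for every $x$,

$$\sum_\nu\langle f_i(\cdot-x-\nu/n),\bar y\rangle^2\lesssim w_i\int e^{-2|t-t_i-x|}\bar y(t)^2dt\lesssim w_ie^{\kappa|x|}\sum_je^{-\kappa|t_i-t_j|}y_j^2 .$$

The last step uses $\bar y^2=\sum_jy_j^2e_j^2$ and $\int e^{\kappa|t-t_j|}e_j(t)^2dt\lesssim1$. Minkowski's inequality with respect to $|\mu|(dx)$ gives the claim.

2. Partial integration shows that $F_{ij}(z)=\langle f_i(\cdot-z),e_j\rangle$ equals

$$(v_iv_j)^{-1/2}\sum_{\alpha,\alpha'\in\{0,1\}}(-e^{-h_i})^\alpha(-e^{-h_j})^{\alpha'}\Psi(t_{j-\alpha'}-t_{i-\alpha}-z).\tag{5.4}$$

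Thus $F_{ij}$ vanishes outside four intervals of length $1/n$, and

$$|F_{ij}(z)|\lesssim(nw_iw_j)^{1/2}e^{-|t_j-t_i-z|}.\tag{5.5}$$

If both gaps exceed $1/n$, this follows from (5.4). If $h_j\le1/n$, it follows from (5.3), and the case $h_i\le1/n$ is symmetric. For each $x$, only boundedly many of the numbers $F_{ij}(x+\nu/n)$ are nonzero. Apply Minkowski's inequality again.

3. The density of $\mu$ contributes $O(\|F_{ii}\|_{L^1})=O(n^{-1/2}w_i)$ to each coordinate. Its contribution to the squared norm is therefore $O(w_i^2)$. By (5.4), the atom contributes only if $h_i>1/2$. In that case $w_i\le2n^{-2}$, and the contribution is $O(nw_i^2)$. Both terms are $O(w_i/n)$. ∎

### 5.2 Sequential schemes

We need the inverse covariance matrix to be localised, uniformly in the design. The proof uses the conjugation argument of Combes and Thomas (1973).

**Lemma 3.** There is $\kappa\in(0,\kappa_0]$ such that, for every design and every $\theta$,

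$$|(\Sigma^{-1})_{jl}|\lesssim\Xi_{jl}:=\mathbf 1_{\{j=l\}}+(\bar h_j\bar h_l)^{1/2}e^{-\kappa|t_j-t_l|},\qquad\|\Xi\|\lesssim1 .$$

*Proof.* The norm bound is Schur's test with the weights $\bar h_j^{1/2}$ and (5.2). The decay of $k_\theta$ shows that $K=\Sigma-\mathrm{Id}$ satisfies

$$|K_{jl}|\lesssim(\bar h_j\bar h_l)^{1/2}e^{-2\kappa_0|t_j-t_l|}.$$

Put $K^\pm_{jl}=e^{\pm\kappa(t_j-t_l)}K_{jl}$. Schur's test gives $\|K^\pm-K\|\lesssim\kappa$. For small $\kappa$, therefore, $\mathrm{Id}+K^\pm$ has a uniformly bounded inverse. The $j$-th row and column of $K^\pm$ have norm $\lesssim\bar h_j^{1/2}$. Hence

$$e^{\pm\kappa(t_j-t_l)}|(K\Sigma^{-1}K)_{jl}|=\big|\big(K^\pm(\mathrm{Id}+K^\pm)^{-1}K^\pm\big)_{jl}\big|\lesssim(\bar h_j\bar h_l)^{1/2}.$$

Now use $\Sigma^{-1}=\mathrm{Id}-K+K\Sigma^{-1}K$. ∎

We fix this $\kappa$ from now on.

**Lemma 4.** Every admissible sequential scheme satisfies $\operatorname{tr}\mathcal I(\theta)\lesssim\eta^2N\min(1,m/n)$.

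*Proof.* Condition on the auxiliary randomisation. Each time is determined by earlier data. By induction, the likelihood is therefore the Gaussian density for a fixed design, evaluated at the realised times.

Let $\Sigma_i$ be the upper left $i\times i$ block of $\Sigma$, and pad its inverse with zeros. Let $\alpha^{(i)}$ be the $i$-th column of $\Sigma_i^{-1}$ divided by $(\Sigma_i^{-1})_{ii}^{1/2}$. Put $y^{(i)}=\Sigma_i^{-1}Z$ and $\zeta_i=\langle\alpha^{(i)},Z\rangle$. The vector $\alpha^{(i)}$ is determined before the $i$-th observation, and $\zeta_i$ is conditionally standard normal. Block inversion gives

$$\Sigma_i^{-1}=\Sigma_{i-1}^{-1}+\alpha^{(i)}\alpha^{(i)\top},\qquad y^{(i)}=y^{(i-1)}+\zeta_i\alpha^{(i)} .$$

With $\dot\Sigma=\partial_\nu\Sigma$, the score after $i$ observations is $\frac12\big(\langle\dot\Sigma y^{(i)},y^{(i)}\rangle-\operatorname{tr}(\Sigma_i^{-1}\dot\Sigma)\big)$. Its increments are the martingale differences

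$$\zeta_i\langle\dot\Sigma\alpha^{(i)},y^{(i-1)}\rangle+\tfrac12(\zeta_i^2-1)\langle\dot\Sigma\alpha^{(i)},\alpha^{(i)}\rangle .$$

Their conditional variance is at most the conditional second moment of $\langle\dot\Sigma\alpha^{(i)},y^{(i)}\rangle$. Consequently

$$\operatorname{tr}\mathcal I(\theta)\le\eta^2\,\mathbb E_\theta\sum_i\Big|\sum_{l,j}\alpha_l^{(i)}G_{lj}y_j^{(i)}\Big|^2,\tag{5.6}$$

where $i$ runs over the observations actually taken.

We bound the sum for each outcome. Lemma 3, applied to $\{t_1,\dots,t_i\}$, gives

$$|\alpha^{(i)}_l|\lesssim\Xi_{il},\qquad|y_j^{(i)}|\lesssim z_j:=\sum_l\Xi_{jl}|Z_l| .$$

By Lemma 2, $|\sum_jG_{lj}y^{(i)}_j|\lesssim d_l$, where $d_l^2=w_l\sum_je^{-\kappa|t_l-t_j|}z_j^2$ does not depend on $i$. Using $\|\Xi\|\lesssim1$ twice and (5.2), we bound the sum in (5.6) by a multiple of

$$|\Xi d|^2\lesssim\sum_ld_l^2\lesssim\min(1,m/n)|Z|^2 .$$

Finally $|Z|^2\lesssim\langle\Sigma^{-1}Z,Z\rangle=\sum_i\zeta_i^2$, and the last sum has expectation at most $N$. ∎

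**Theorem 2.** Let $m\ge4$, $N\le mT$ and $\mathcal M\in\{\mathcal M_s^0,\mathcal M_s\}$. With constants independent of $T,N,m$,

$$\inf_{\mathcal S}R(\mathcal S,\mathcal M)\sim T^{-\frac{s}{2s+3}}+N^{-\frac{s}{2s+4}}+(mN)^{-\frac{s}{2s+5}}.$$

The infimum may be taken over the admissible deterministic designs or over all admissible sequential schemes.

*Proof.* The upper bound is Corollary 1. For the lower bound take $n=\max(4,\lceil n_s\rceil)$, so that $\eta^2J(n)\lesssim1$.

If $J(n)<T$, Lemma 4 gives $\operatorname{tr}\mathcal I\lesssim\eta^2nJ(n)\lesssim n$, and (5.1) applies.

If $J(n)=T$, consider any finite design in $[0,T)$, admissible or not. By (3.3), Lemma 2 and (5.2),

$$\operatorname{tr}\mathcal I\lesssim\eta^2n\sum_iw_i\lesssim\eta^2nT\lesssim n .$$

The Bayes bound (5.1) thus holds uniformly along the dyadic grids. By martingale convergence of the posterior means, it holds for the whole path on $[0,T)$. The data of every scheme are a randomised function of that path. ∎

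**Remarks 1.**

- Suppose that no difference $t_i-t_j$ lies in $(x,x+1/n)\subset(0,1)$. Then $I_\tau(\varphi(\cdot-x))=0$ by (5.4), and Theorem 1 gives $R(\tau,\mathcal M_s)\gtrsim n^{-s}$. With fading memory, equidistant sampling at a fixed distance therefore admits no uniformly consistent estimator.
- The condition $m\ge4$ cannot be dropped. Let $m\le3$ and consider $\varphi_\nu$ with $n/4\le\nu<n/2$. If $(A_\tau\varphi_\nu)_{ij}\ne0$, one of the two gaps has length at least $1/8$, for otherwise a unit interval would contain four points. By (5.5), $\sum_\nu I_\tau(\varphi_\nu)\lesssim Nn^{-2}$. For $n\sim N^{1/(2s+6)}$ and small $\varepsilon$, half of the functions $\eta\varphi_\nu$ form an allowed family in Definition 2. Hence $R(\tau,\mathcal M_s)\gtrsim N^{-s/(2s+6)}$.

### 5.3 Poisson sampling

**Theorem 3.** Let $\lambda_0>0$ and $\mathcal M\in\{\mathcal M_s^0,\mathcal M_s\}$. Uniformly in $T\ge1$ and $\lambda\ge\lambda_0$,

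$$R(\mathcal P_{\lambda,T},\mathcal M)\sim T^{-\frac s{2s+3}}+\Big(T\lambda^4\log^2\big(e+T\lambda^{-2s-3}\big)\Big)^{-\frac s{2s+7}} .$$

*Proof.* Let $n_*\gtrsim1$ solve $n^{2s+3}=TP(n/\lambda)^2$, and put $y=T\lambda^{-2s-3}$. Then $n_*/\lambda\sim y^{1/(2s+3)}$ for $y\le1$, and $n_*/\lambda\sim(y\log^2(e+y))^{1/(2s+7)}$ for $y\ge1$. The asserted rate is thus of order $n_*^{-s}$. The upper bound is trivial for bounded $n_*$ and otherwise follows from Proposition 3.

For the lower bound let $n=\max(4,\lceil n_*\rceil)$, and abbreviate $P=P(n/\lambda)\gtrsim n^{-2}$. Continue the Poisson process beyond $T$. Then $h_2,h_3,\dots$ are independent and exponential, and $\bar w=\mathbb Ew_2\le1/\lambda$. For $n\ge\lambda$ we also have

$$\bar w\le\lambda\int_0^{1/n}h\,dh+\frac\lambda{n^2}\int_{1/n}^\infty e^{-\lambda h}\frac{dh}h+\frac1{n^2}\lesssim\frac\lambda{n^2}\log(e+n/\lambda).$$

Thus $\lambda\bar w\lesssim P$ in all cases. It follows that

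$$\mathbb E\sum_{t_i<T}w_i\le n^{-2}+\lambda T\bar w\lesssim TP,$$

and, by summing a geometric series,

$$\mathbb E\Big[\sum_{j>i}w_je^{-\kappa(t_j-t_i)}\,\Big|\,t_1,\dots,t_i\Big]\le\bar w\,(1+\lambda/\kappa)\lesssim P .$$

The law of the design does not depend on $\theta$. By (3.3) and parts 2 and 3 of Lemma 2,

$$\operatorname{tr}\mathcal I\lesssim\eta^2\big(nTP^2+TP/n\big)\lesssim\eta^2nTP^2\lesssim n .$$

Now (5.1) applies. ∎

## 6 Adaptive sampling

The resolution of the vernier design depends on $s$, and a gap is useful mainly at one resolution. A deterministic design must therefore divide its observations among the candidates. A sequential scheme can first test which resolution is needed, because testing is cheaper than estimation (compare Reiß 2002, Chapter 8). Our selection rule follows the principle of Lepskii (1990).

**Theorem 4.** Let $0<s_1<s_2\le\beta-1$, and let Assumption 1 hold for $s_2$. The following statements hold for the classes $\mathcal M_s$ as well as for $\mathcal M_s^0$.

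1. For all $T,N,m$ as in Definition 4 there are an admissible scheme with one data-dependent decision and an estimator $\hat a$, neither depending on $s$, such that
$$\sup_{a\in\mathcal M_s}\mathbb E_a\|\hat a-a\|^2\lesssim r_s(T,N,m)^2\qquad\text{for all }s\in[s_1,s_2].$$
2. Let $m\ge4$ be fixed, $N=mT$ and $T\ge2$. With the infimum over admissible deterministic designs, and constants that may depend on $m$,
$$\inf_\tau\sup_{s\in[s_1,s_2]}\Big(\frac T{\log T}\Big)^{\frac s{2s+5}}R(\tau,\mathcal M_s)\sim1 .$$

*Proof of 1.* Since $J$ decreases, $n_{s_2}\le n_{s_1}\le n_{s_2}^{(2s_2+3)/(2s_1+3)}$. We may therefore assume that $n_{s_2}$ is large. Let $\mathcal N$ be the set of powers of two in $[n_{s_2}/2,n_{s_1}]$, and put $Q=|\mathcal N|\lesssim\log n_{s_2}$. The quantity $V_n=n^3/J(n)$ satisfies

$$8V_n\le V_{2n}\le32V_n,\qquad V_{n_s}=n_s^{-2s}.$$

*The scheme.* Divide each of the periods $[0,T/5)$ and $[2T/5,3T/5)$ into $Q$ equal slots. In the slot of $n\in\mathcal N$, run a shifted copy of $\tau(n,p_n,\lfloor D_n/(10Q)\rfloor)$. This is defined because $D_n\gtrsim J(n)\ge n^3$. Proposition 2 yields estimators $\hat k_n^{(1)}$ and $\hat k_n^{(2)}$ from the two periods.

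For $n,2n\in\mathcal N$ put

$$\hat E_n=\big\langle\hat k^{(1)}_{2n}-\hat k^{(1)}_n,\ \hat k^{(2)}_{2n}-\hat k^{(2)}_n\big\rangle_{H^1},\qquad E_n=\|k^{(2n)}-k^{(n)}\|_{H^1}^2 .$$

Let $\hat n$ be the smallest element of $\mathcal N$ such that $\hat E_n\le V_n$ for all such $n\ge\hat n$. Starting at time $4T/5$, run $\tau(\hat n,p_{\hat n},\lfloor D_{\hat n}/10\rfloor)$. Project the resulting estimator onto $\mathcal M_{s_1}$ as in (2.3).

The runs are at least one time unit apart and use at most $3N/10$ points. The scheme is thus admissible.

*Reduction to independent periods.* For each of the three periods, choose an orthonormal basis of the span of all $e_i$ that the estimators could use. The corresponding values of $\xi$ form a Gaussian vector. Its covariance matrix and the block diagonal part of this matrix both have eigenvalues $\sim1$. The squared Hilbert–Schmidt norm of their difference is

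$$\lesssim T\int_{T/5}^\infty k_a(u)^2\,du\lesssim T^{1-2\beta}\le T^{-3}.$$

The Kullback–Leibler divergence of the two Gaussian laws obeys the same bound. By Pinsker's inequality, their total variation distance is $O(T^{-3/2})$. The loss is bounded and $n_s^{-2s}\ge1/T$, so we may treat the periods as independent.

*The selection.* By Proposition 2 and (4.2), each difference in $\hat E_n$ has a covariance operator of rank $\lesssim n$ and norm $\lesssim QV_n/n$. Hence $\hat E_n$ has mean $E_n$ and variance

$$\lesssim\frac{QV_nE_n}n+\frac{Q^2V_n^2}n\lesssim\frac{Q^2}n(E_n+V_n)^2 .$$

For Gaussian polynomials of degree at most four, every $L^q$-norm with $q<\infty$ is bounded by a constant times the $L^2$-norm (Janson 1997, Theorem 5.10). Markov's inequality with large $q$ shows that, outside an event of probability $O(n_{s_2}^{-2s_2})=O(n_s^{-2s})$,

$$|\hat E_n-E_n|\le\tfrac14(E_n+V_n)\quad\text{whenever }n,2n\in\mathcal N.\tag{6.1}$$

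Assume (6.1). Let $\bar n$ be the smallest element of $\mathcal N$ above $C_1n_s$, or $\max\mathcal N$ if there is none. Then $\bar n\sim n_s$. Since $E_n\lesssim n^{-2s}$, a large constant $C_1$ ensures $E_n\le V_n/2$ for all $n\ge\bar n$ with $2n\in\mathcal N$. For these $n$ we have $\hat E_n\le V_n$, so $\hat n\le\bar n$.

For $\hat n\le n<\bar n$, the inequality $\hat E_n\le V_n$ and (6.1) give $E_n\le2V_n$. Therefore

$$\|k^{(\hat n)}-k_a\|_{H^1}\le\sum_{n\in\mathcal N,\,n<\bar n}(2V_n)^{1/2}+\|k^{(\bar n)}-k_a\|_{H^1}\lesssim n_s^{-s}.$$

Given the first two periods, the final kernel estimator has mean $k^{(\hat n)}$ and total variance $\lesssim V_{\hat n}\lesssim n_s^{-2s}$. This proves the first statement.

*Proof of 2.* By Theorem 2 we may assume that $T$ is large. For the upper bound, run one vernier design with $p=n$ and duration $\sim T/\log T$ for each power of two $n\le T^{1/5}$. Leave one time unit between the runs. By Proposition 2, the run with $n^{2s+5}\sim T/\log T$ gives the required risk.

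For the lower bound, fix an admissible $\tau$ and write $w_i(n)$ for $w_i$. Since $nw_i(n)=\min(n\bar h_i,1/(n\bar h_i))$,

$$\sum_{n\text{ a power of two}}\ \sum_inw_i(n)\le4mT .$$

There are $\sim\log T$ powers of two that solve $n^{2s+5}=T/\log T$ for some $s\in[s_1,s_2]$. For one of them, $\sum_iw_i(n)\lesssim T/(n\log T)=n^{2s+4}$. For this $n$ and $s$, (3.3), Lemma 2 and (5.2) give

$$\operatorname{tr}\mathcal I\lesssim\eta^2m\sum_iw_i(n)\lesssim n .$$

By (5.1), $R(\tau,\mathcal M^0_s)\gtrsim n^{-s}=(T/\log T)^{-s/(2s+5)}$. ∎

## 7 Conclusion

The horizon, the number of observations and the sampling frequency each contribute one term to the optimal rate, and double observations on two interleaved grids attain it. Sequential sampling does not improve this rate when the regularity is known. At a bounded sampling frequency it removes the logarithmic cost of not knowing the regularity.

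Theorems 2–4 hold for bounded as well as fading memory. The lower bound in Theorem 1 needs the fading memory class, because with bounded memory the kernel cannot be perturbed freely at all lags. We have not determined asymptotic constants, and we have assumed exact observations and a known diffusion coefficient.

## Appendix: Function spaces

We norm $H^\sigma(0,1)$ by complex interpolation between $L^2(0,1)$ and $H^\beta(0,1)$. The norms then increase with $\sigma$, so the classes $\mathcal M_s$ decrease with $s$. We have $\mathcal H^0\subset L^1\cap L^2$. By Rellich's theorem and the growth of the weights, the embeddings $\mathcal H^s\to L^1\cap L^2$ and $\mathcal K_s\to H^1$ are compact for $s>0$.

Sobolev's inequality gives $|f(u)|\lesssim(1+u)^{-\beta}\|f\|_{s+1}$ on $\mathcal K_s$. An orthonormal basis $(f_j)$ of $\mathcal K_s$ therefore satisfies $\sum_jf_j(u)^2\lesssim(1+u)^{-2\beta}$. Hence $\mathcal K_s\to L^2$ is Hilbert–Schmidt.

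The following estimate is a weighted analogue of Reiß (2002, Lemma 6).

**Lemma 5.** For $0\le\sigma\le\beta$ we have $\|f*h\|_\sigma\lesssim\|f\|_\sigma\|h\|_{(\sigma-1)\vee0}$.

*Proof.* First let $f$ and $h$ be supported by $(0,1)$. For $\sigma=0$ use Young's inequality. On $(0,1)$ we have $(f*h)'=f(0+)h+f'*h$, which gives the estimate there for integer $\sigma$ by induction. Bilinear complex interpolation (Bergh and Löfström 1976, Theorem 4.4.1) covers the remaining $\sigma$. Reflection gives the estimate on $(1,2)$.

In general, split $f$ and $h$ along the integers. It remains to bound a convolution of two sequences in the weighted $\ell^2$-space. Use $(1+|l|)^\beta\lesssim(1+|j|)^\beta+(1+|l-j|)^\beta$, Young's inequality and the embedding of that space into $\ell^1$. ∎
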